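# Noise-Tolerant Learning From Statistical Queries With Nearly Optimal Sample Size

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In this paper, we determine, up to logarithmic factors, how many noisy examples are needed to turn a statistical query algorithm into a noise-tolerant learning algorithm. Kearns [15, Theorem 3] proved that every class efficiently learnable from statistical queries is efficiently learnable in the classification noise model of Angluin and Laird [1]. Let $\eta$ be the noise rate and write $\beta=1-2\eta$. If the queries have allowed approximation error $\alpha$ and come from a query space $\mathcal Q$, the leading term of his sample bound is $d/(\alpha^2\beta^2)$, where $d$ is either $\log|\mathcal Q|$ or the Vapnik-Chervonenkis dimension of $\mathcal Q$.

The factor $d$ pays for every query that the algorithm might make. An algorithm that makes $k$ queries, each depending on the earlier answers, can have $d$ of order $k$ or more. Aslam and Decatur [2, 3] improved the treatment of the unknown noise rate and of the accuracy parameter, but their bounds retain the complexity of the query space.

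Further progress came from adaptive data analysis [6]. The mechanisms of Bassily et al. [4], used with accuracy of order $\alpha\beta$, need $\tilde O(\sqrt k/(\alpha^2\beta^2))$ examples in polynomial time. They need $\tilde O(\sqrt{\log|X|}\log k/(\alpha^3\beta^3))$ examples in time polynomial in the size of the input space $X$. This line of work continues [9, 14, 18], but it faces a barrier. A general mechanism for answering adaptive queries about the underlying distribution needs $\Omega(\min\{\sqrt k,\sqrt{\log|X|}\})$ examples, even with constant accuracy and no noise [11, 19].

We show that this barrier does not apply to learning. Our main theorem, given in Section 5, has the same hypothesis as Kearns' theorem. For fixed accuracy and confidence, it yields a polynomial-time noise-tolerant algorithm whose sample bound has leading term

$$O\left(\frac{\log k\cdot\log^3(1/\alpha)}{\alpha^2\beta^2}\right).$$

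Neither the query space nor the input space appears. The dependence on $k$ is exponentially smaller than any general simulation of the oracle can achieve on large input spaces. In Section 6 we prove a lower bound of $\Omega(\log k/(\alpha^2\beta^2))$, so this term is optimal up to the factor $\log^3(1/\alpha)$.

The main theorem uses the fact that the given algorithm succeeds on every distribution, and it changes the hypothesis representation. A second theorem in Section 5 keeps the representation and also applies to specific distributions. There the query space costs only an additive $O(d/\alpha^2)$ unlabeled inputs, whatever the noise rate.

Both theorems rest on the simulation of Section 4, which builds on several earlier ideas. Answering queries from a model, and correcting the model when it errs, is the method of Feldman [8] and of Hardt and Rothblum [10]. Bounding overfitting by counting transcripts appears in Dwork et al. [7], and Huh [14] combines these two ideas for dense distributions. We take the idea of a hierarchy of blocks, with corrections becoming rarer toward the top, from Gribelyuk et al. [9], who analyze their hierarchy through differential privacy. Including the test input in the sample goes back at least to Haussler, Littlestone and Warmuth [12], and description lengths relative to the unlabeled inputs were studied by Blum and Langford [5].

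Our contribution is a hierarchy that works with all the inputs held fixed, so that the learning algorithm may discover anything about them at no cost. It supplies answers that are legal for the *noise-free* distribution on a part of the sample whose labels are never seen.

## 2 The Classification Noise Model

We work in Valiant's framework [20], with labels in $\{-1,1\}$. There is an unknown target concept $f\in\mathcal F$ over inputs of length $n$, and an unknown distribution $\mathcal D$ over $X$. We write $error(h)=\mathbf{Pr}_{x\in\mathcal D}[h(x)\ne f(x)]$. A *noisy example* is a pair $\langle x,y\rangle$ in which $x$ is drawn from $\mathcal D$, and $y$ is $f(x)$ negated independently with probability $\eta$. The learner knows a bound $\eta\le\eta_b<1/2$. We put $\beta=1-2\eta$ and $\beta_b=1-2\eta_b$.

**Definition 1** *(Learning with Noise) The class $\mathcal F$ is efficiently learnable with noise using $\mathcal H$ if some algorithm does the following for all $f$, $\mathcal D$ and $\eta\le\eta_b$. Given $\epsilon,\delta,n,size(f),\eta_b$ and access to noisy examples, it outputs $h\in\mathcal H$ that satisfies $error(h)\le\epsilon$ with probability at least $1-\delta$. Its running time is polynomial in $1/\epsilon$, $1/\delta$, $n$, $size(f)$ and $1/\beta_b$.*

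We assume that representations can be recognized and evaluated in polynomial time. When $\mathcal H$ is not mentioned, any such representation class is allowed.

## 3 The Statistical Query Model

A *statistical query* is a pair $(\chi,\alpha)$ with $\chi:X\times\{-1,1\}\to\{0,1\}$. An answer is *legal for* $(f,\mathcal D)$ if it is within $\alpha$ of $\mathbf{Pr}_{x\in\mathcal D}[\chi(x,f(x))=1]$. The following definition is due to Kearns [15].

**Definition 2** *(Learning from Statistical Queries) The class $\mathcal F$ is efficiently learnable from statistical queries using $\mathcal H$ if some deterministic algorithm $L$ does the following for all $f$ and $\mathcal D$. Given $\epsilon,n,size(f)$ and any legal answers to its queries, it outputs $h\in\mathcal H$ with $error(h)\le\epsilon$. Its running time, the time to evaluate each query, and each $1/\alpha$ are polynomial in $1/\epsilon$, $n$ and $size(f)$.*

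We say that $L$ has *parameters $(k,\alpha)$ at accuracy $\epsilon$* if it makes at most $k$ queries, all with allowed approximation error at least $\alpha$. To simplify the bounds, we take $k$ and $1/\alpha$ to be integers no smaller than 2, and $\epsilon,\delta\le1/2$.

**Remark: Illegal Answers.** We shall often run $L$ on answers that may be illegal. We therefore stop $L$ if it tries to exceed $k$ queries or its time bound, and we give a query the value 0 wherever its evaluation exceeds the time bound. By induction on the queries, these conventions have no effect on a run whose answers are all legal.

## 4 Simulating Statistical Queries on a Fixed Pool

Throughout this section we fix a *pool* of inputs $x_1,\dots,x_N$, not necessarily distinct, and put $s_i=f(x_i)$. The noisy labels $y_i$ are independent, with $\mathbf E[y_i]=\beta s_i$. For now $\beta$ is a known rational number. We also fix a deterministic algorithm $L$ that makes at most $k$ queries.

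Given a rational accuracy $0<\tau\le1/2$ and a failure probability $\delta$, let $R$ be the least positive integer with $2^R\ge128(R+2)^2/\tau^2$. Then $R=O(\log(1/\tau))$ and $2^R=O(R^2/\tau^2)$. Put

$$\gamma=\frac{\tau}{R+2},\qquad T_j=2^{R-j}\quad(1\le j\le R),\qquad \Lambda=8\ln(2k+1)+\ln\frac{16}{\delta}.$$

Note that $T_1\ge64/\gamma^2$ and $T_R=1$. We assume that the integers $b$ and $N$ satisfy

$$b\ge\frac{512\Lambda}{\beta^2\gamma^2},\qquad N\ge2Rb.\tag{1}$$

Independently of the noise, partition $[N]=\{1,\dots,N\}$ uniformly at random into *blocks* $B_1,\dots,B_R$ of size $b$ and a *reserve* $B_0$ of size $N-Rb$. The simulation sees noisy labels only in the blocks. Its goal is to give answers that are accurate for the true labels of the reserve.

Let $\Omega=[N]\times\{-1,1\}$. We regard a query as the function $(i,\ell)\mapsto\chi(x_i,\ell)$ on $\Omega$. For any $v:\Omega\to\mathbb R$ and nonempty $W\subseteq[N]$, define

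$$P_W(v)=\frac1{|W|}\sum_{i\in W}v(i,s_i),\qquad \tilde v_i=\frac{v(i,1)+v(i,-1)}2+y_i\,\frac{v(i,1)-v(i,-1)}{2\beta}.$$

The second expression is a linear form of Kearns' noise correction. It satisfies

$$\mathbf E[\tilde v_i]=v(i,s_i),\qquad \beta|\tilde v_i|\le\max_\ell|v(i,\ell)|.\tag{2}$$

For $1\le j\le R$, define the linear functionals

$$Y_j(v)=\frac1b\sum_{i\in B_j}\tilde v_i,\qquad \Delta_j=Y_j-Y_{j-1},\qquad\text{where } Y_0=0.$$

The plan is as follows. Fitting a model to $Y_1$ takes about $1/\gamma^2$ corrections, and these can reveal enough about the first block for $L$ to overfit it. We repair this by fitting a second model to $\Delta_2$. Since $\Delta_2$ has mean zero, corrections to the second model are forced only by information that has already been revealed, and half as many will suffice. Continuing in this way, we reach a block that is consulted only once. The models together approximate $\Delta_1+\dots+\Delta_R=Y_R$.

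The models are gradients of a potential function. Let $\lambda=\ln(1+\beta\gamma/16)$, so that $\beta\gamma/32\le\lambda\le\beta\gamma/16$. For functions $u,v$ on $\Omega$, define

$$\Psi(v)=\ln\Big(\frac1{2N}\sum_{\omega\in\Omega}\cosh(\lambda v(\omega))\Big),\qquad \Phi(v)=\frac{16}{\beta\lambda}\Psi(v),$$

$$G_v(u)=\frac{16}{\beta}\cdot\frac{\sum_\omega\sinh(\lambda v(\omega))\,u(\omega)}{\sum_\omega\cosh(\lambda v(\omega))}.$$

These definitions involve neither the partition nor the labels.

**Lemma 1** *For every $v$, and every $u$ with values in $[-1,1]$,*

$$\Phi(v+u)\le\Phi(v)+G_v(u)+\gamma/2,\tag{3}$$

$$P_{[N]}(v)\le\Phi(v)/2+16/\gamma.\tag{4}$$

**Proof:** Draw $(\omega,\sigma)\in\Omega\times\{-1,1\}$ with probability proportional to $e^{\sigma\lambda v(\omega)}$. Then $\mathbf E[\sigma u(\omega)]=\beta G_v(u)/16$. Hoeffding's lemma [13] states that $\mathbf E[e^{t(Z-\mathbf EZ)}]\le e^{t^2c^2/8}$ when $Z$ lies in an interval of length $c$. Hence

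$$\Psi(v+u)-\Psi(v)=\ln\mathbf E[e^{\lambda\sigma u(\omega)}]\le\frac{\beta\lambda}{16}G_v(u)+\frac{\lambda^2}2.$$

Multiplying by $16/(\beta\lambda)$ and using $8\lambda/\beta\le\gamma/2$ gives (3).

For (4), let $a$ be the average of $|v|$ over $\Omega$. Then $P_{[N]}(v)\le2a$, and Jensen's inequality gives $\Psi(v)\ge\ln\cosh(\lambda a)$. For $0\le t<1$, concavity of the logarithm with weights $(1\pm t)/2$ gives

$$\ln\cosh z\ge tz-\frac{1+t}2\ln(1+t)-\frac{1-t}2\ln(1-t)\ge tz-t^2.$$

Taking $z=\lambda a$ and $t=\beta/4$, we obtain

$$2a\le\frac{8\Psi(v)}{\beta\lambda}+\frac{\beta}{2\lambda}\le\frac{\Phi(v)}2+\frac{16}\gamma.$$

□(Lemma 1)

The same potential controls the sampling error of a block.

**Lemma 2** *Fix $v$, and fix $W\subseteq[N]$ with $|W|\ge N/2$. Let $B$ be a uniformly random $b$-element subset of $W$, independent of the noise, and let $Y(v)=\frac1b\sum_{i\in B}\tilde v_i$. For every $z>0$,*

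$$\mathbf{Pr}\left[|Y(v)-P_W(v)|>\frac{\Phi(v)}2+\frac{64z}{b\beta^2\gamma}\right]\le2e^{-z}.\tag{5}$$

*If $v$ takes values in $\{0,1\}$, then also*

$$\mathbf{Pr}\big[|Y(v)-P_W(v)|>\gamma\big]\le2e^{-2b\beta^2\gamma^2}.\tag{6}$$

**Proof:** Let $Z=\tilde v_I$, where $I$ is uniform in $W$. By (2), $\mathbf EZ=P_W(v)$. Maclaurin's inequality states that, for a list of nonnegative numbers, the average product over its $b$-element subsets is at most the $b$th power of its mean. Applying this to the numbers $\mathbf E[e^{t\tilde v_i}]$, $i\in W$, gives for every real $t$

$$\mathbf E\big[e^{tb(Y(v)-P_W(v))}\big]\le\big(\mathbf E[e^{t(Z-\mathbf EZ)}]\big)^b.\tag{7}$$

Take $t=\pm\beta\lambda/2$, and let $Z'$ be an independent copy of $Z$. By Jensen's inequality, symmetry, and the convexity of $\cosh$,

$$\mathbf E[e^{t(Z-\mathbf EZ)}]\le\mathbf E[e^{t(Z-Z')}]=\mathbf E[\cosh(t(Z-Z'))]\le\mathbf E[\cosh(\beta\lambda Z)].$$

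By (2), the last quantity is at most

$$1+\frac1{|W|}\sum_{\omega\in\Omega}\big(\cosh(\lambda v(\omega))-1\big)\le1+4(e^{\Psi(v)}-1)\le e^{4\Psi(v)}.$$

Markov's inequality, applied to (7) for both signs of $t$, now shows that with probability at least $1-2e^{-z}$,

$$|Y(v)-P_W(v)|\le\frac{8\Psi(v)}{\beta\lambda}+\frac{2z}{b\beta\lambda}.$$

Since $\lambda\ge\beta\gamma/32$, this proves (5).

If $v$ is boolean, then $|Z-1/2|\le1/(2\beta)$. Hoeffding's lemma bounds the right side of (7) by $e^{bt^2/(8\beta^2)}$. Markov's inequality with $t=\pm4\beta^2\gamma$ gives (6). □(Lemma 2)

We can now describe the simulation. It keeps integer-valued functions $v_1,\dots,v_R$ on $\Omega$, all initially zero, and repeats the following round.

1. Run $L$ from its beginning. Answer each query $\chi$ with $\sum_{j=1}^RG_{v_j}(\chi)$, truncated to $[0,1]$. Let $\chi_1,\dots,\chi_{k'}$ be the queries made, where $k'\le k$.

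2. For $j=1,\dots,R$ in order, consult *monitor $j$*. It computes $e_r=\Delta_j(\chi_r)-G_{v_j}(\chi_r)$ for all $r\le k'$.
   - If every $|e_r|\le\gamma$, it reports *pass*.
   - Otherwise it reports the first $r$ with $|e_r|>\gamma$, together with the sign $\sigma$ of $e_r$. We make the *correction* $v_j\leftarrow v_j+\sigma\chi_r$. If this is the $T_j$th correction to $v_j$, the simulation aborts. If not, a new round begins at once, and the later monitors are not consulted.

3. If all $R$ monitors pass, halt and return the output of $L$ from this round.

**Lemma 3** *Assume (1). The simulation makes at most $2^R$ rounds. With probability at least $1-\delta$ over the partition and the noise, it does not abort, and each query $\chi$ of its last round receives an answer within $\tau$ of $P_{B_0}(\chi)$.*

**Proof:** We first count reports. A round in which monitor $i$ is consulted is either the last round, or ends with a non-aborting correction by a monitor numbered at least $i$. Thus the number of reports of monitor $i$ is always at most

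$$1+\sum_{i'\ge i}(T_{i'}-1)\le2T_i.\tag{8}$$

Monitor 1 is consulted in every round, so there are at most $2T_1=2^R$ rounds.

Next we bound the probability of an abort at monitor $j$. The quantity $\Delta_j(v_j)-\Phi(v_j)$ is initially zero. By (3), each correction to $v_j$ increases it by at least $\sigma e_r-\gamma/2>\gamma/2$. An abort at monitor $j$ therefore implies that the final value of $v_j$ satisfies

$$\Delta_j(v_j)-\Phi(v_j)>T_j\gamma/2.\tag{9}$$

Condition on $B_1,\dots,B_{j-2}$ and their noisy labels, and let $W$ be the set of indices outside these blocks. For $j\le2$ there is no conditioning, and $W=[N]$. We have $|W|\ge N/2$. Under the conditioning, $B_j$ is a uniformly random $b$-element subset of $W$, and so is $B_{j-1}$ when $j\ge2$. The noise on $W$ keeps its original distribution and is independent of these blocks.

Step 1 depends only on the fixed pool and on $v_1,\dots,v_R$. A monitor numbered at most $j-2$ uses in addition only data on which we have conditioned. Hence the whole run is determined by the sequence of reports of the monitors numbered at least $\max\{1,j-1\}$. By (8) this sequence has length at most $8T_j$, and each report has at most $2k+1$ possible values. Padding the sequence to length $8T_j$, we see that the final $v_j$ belongs to a set $V$, fixed by the conditioning, with

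$$|V|\le(2k+1)^{8T_j}.$$

Apply (5) with $z=T_j\Lambda$ to every $v\in V$, for the block $B_j$ and, when $j\ge2$, for $B_{j-1}$. By (1), $64z/(b\beta^2\gamma)\le T_j\gamma/8$. Thus, except with probability

$$4|V|e^{-T_j\Lambda}\le4(\delta/16)^{T_j},$$

each of these block estimates is within $\Phi(v)/2+T_j\gamma/8$ of $P_W(v)$. For $j\ge2$ it follows that every $v\in V$ satisfies

$$\Delta_j(v)\le\Phi(v)+T_j\gamma/4.$$

For $j=1$, we use (4) and $T_1\ge64/\gamma^2$ to obtain

$$\Delta_1(v)\le\Phi(v)+T_1\gamma/8+16/\gamma\le\Phi(v)+3T_1\gamma/8.$$

In both cases (9) is impossible. The $T_j$ are distinct positive integers, so the total probability of an abort is at most $4\sum_{t\ge1}(\delta/16)^t\le\delta/2$.

It remains to compare the last block with the reserve. Condition now on $B_1,\dots,B_{R-1}$ and their noisy labels, and let $W=B_0\cup B_R$. Since $T_R=1$, the simulation stops the first time monitor $R$ reports. Everything before that report is determined by the conditioning. So if monitor $R$ is consulted at all, it receives a fixed list of at most $k$ queries.

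Apply (6) to $B_R$. Apply Hoeffding's inequality for sampling without replacement [13] to the true labels of $B_0$, which has at least $b$ elements. Except with probability $4ke^{-2b\beta^2\gamma^2}\le\delta/2$, every query on the list satisfies

$$|Y_R(\chi)-P_W(\chi)|\le\gamma,\qquad |P_{B_0}(\chi)-P_W(\chi)|\le\gamma.$$

If there is no abort, all monitors pass in the last round. Since $\sum_j\Delta_j=Y_R$, this gives $|\sum_jG_{v_j}(\chi)-Y_R(\chi)|\le R\gamma$. The untruncated answer is therefore within $(R+2)\gamma=\tau$ of $P_{B_0}(\chi)$, and truncation cannot increase its error. □(Lemma 3)

The simulation can be carried out in exact arithmetic. The number $e^\lambda$ is rational, and each $v_j(\omega)$ is an integer of absolute value at most $T_1$. All the hyperbolic sines and cosines in $G_{v_j}$ are therefore rationals of polynomial length. The total time is polynomial in $N$, $1/\tau$, the bit lengths of $\beta$ and $\tau$, and the time bounds for $L$ and its queries.

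## 5 Noise-Tolerant Learning From Small Samples

We first remove the assumption that the noise rate is known. The method of guessing the rate and testing the resulting hypotheses is standard [1, 15, 16].

**Lemma 4** *Suppose that a procedure, given any rational $\eta'\le\eta_b$ and $m$ examples with noise rate exactly $\eta'$, outputs at most $m$ hypotheses, and that with probability at least $1-\delta/2$ one of them has error at most $\epsilon/2$. The procedure may also use unlabeled inputs. Then for unknown $\eta\le\eta_b$, we can find a hypothesis of error at most $\epsilon$ with probability at least $1-\delta$, using $O(m/\delta)$ runs of the procedure on one sample and*

$$O\left(\frac{\log(m/\delta)}{\epsilon\beta_b^2}\right)$$

*further noisy examples.*

**Proof:** Run the procedure for every multiple $\eta'$ of $1/\lceil4m/\delta\rceil$ in $[0,\eta_b]$. One of these values is within $\delta/(4m)$ of $\eta$. Samples of size $m$ at these two rates can be coupled to agree except with probability $\delta/4$. So with probability at least $1-3\delta/4$, the $O(m^2/\delta)$ hypotheses obtained include some $h^*$ of error $e^*\le\epsilon/2$.

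Choose the hypothesis with the fewest disagreements on $M$ fresh noisy examples. If $h$ has error $e>\epsilon$, then the variable $\mathbf 1[h(x)\ne y]-\mathbf 1[h^*(x)\ne y]$ has mean $\beta(e-e^*)$ and second moment at most $e+e^*\le3(e-e^*)$. By Bernstein's inequality, $h$ does at least as well as $h^*$ with probability at most

$$\exp(-M\beta^2(e-e^*)/8)\le\exp(-M\beta_b^2\epsilon/16).$$

For $M$ of the stated order, the sum of these probabilities is at most $\delta/4$. □(Lemma 4)

We now come to the main result. The reserve will be too small to represent $\mathcal D$ on all the queries that $L$ might make. It does, however, define a distribution on which $L$ must succeed. We exploit this by placing the input to be classified in the reserve.

**Theorem 5** *Suppose that $\mathcal F$ is efficiently learnable from statistical queries by an algorithm $L$ with parameters $(k,\alpha)$ at accuracy $\epsilon/8$. Then $\mathcal F$ is efficiently learnable with noise from*

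$$m+O\left(\frac{\log(m/\delta)}{\epsilon(1-2\eta_b)^2}\right)$$

*noisy examples and no other data, where*

$$m=O\left(\frac{\log(k/\epsilon)\,\log^3(1/\alpha)\,\log(1/\delta)}{\alpha^2(1-2\eta_b)^2}\right).$$

*The implied constants are absolute.*

**Proof:** Suppose first that the noise rate is rational and known. Take the parameters of Section 4 with $\tau=\alpha$ and with failure probability $\epsilon/8$. Set $b=\lceil512\Lambda/(\beta_b^2\gamma^2)\rceil$ and $N=2Rb$. Then (1) holds for every noise rate up to $\eta_b$, and

$$N=O\left(\frac{\log(k/\epsilon)\log^3(1/\alpha)}{\alpha^2\beta_b^2}\right).$$

Choose the random partition of $[N]$, and choose a uniformly random position $i^*\in B_0$. Fill the other $N-1$ positions with independent noisy examples. These stored data define a hypothesis $h$ as follows. On input $x$, set $x_{i^*}=x$ and run the simulation, with $L$ at accuracy $\epsilon/8$. No label for $x$ is needed, because $i^*$ lies in the reserve. If the simulation returns a hypothesis $g$, put $h(x)=g(x)$, and otherwise put $h(x)=1$. Thus $h$ is a deterministic function that has a description of polynomial size and can be evaluated in polynomial time.

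To bound its expected error, draw $x$ independently from $\mathcal D$. The completed pool then consists of $N$ independent draws from $\mathcal D$, and is independent of the partition and of $i^*$. Let $\mathcal D_0$ be the distribution of $x_i$ for $i$ uniform in $B_0$.

Apply Lemma 3 conditionally on the pool. With probability at least $1-\epsilon/8$, there is no abort and all answers in the last round are legal for $(f,\mathcal D_0)$. Since $L$ succeeds on every distribution, in this event $g$ errs on at most a fraction $\epsilon/8$ of the positions in $B_0$.

The simulation uses the completed pool, the partition and the labels in the blocks. Given all of these, $i^*$ is still uniform in $B_0$. Therefore

$$\mathbf E[error(h)]=\mathbf{Pr}[h(x)\ne f(x)]\le\epsilon/8+\epsilon/8=\epsilon/4.$$

By Markov's inequality, $error(h)\le\epsilon/2$ with probability at least $1/2$. Among $\lceil\log_2(2/\delta)\rceil$ independent constructions of $h$, one has error at most $\epsilon/2$ with probability at least $1-\delta/2$. These use at most $m=N\lceil\log_2(2/\delta)\rceil$ examples, and Lemma 4 completes the proof. □(Theorem 5)

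When $\eta$ is known, only $O(\log(1/\delta))$ hypotheses need testing, and the second term of the bound becomes $O(\log(1/\delta)/(\epsilon\beta^2))$.

Theorem 5 does not preserve the representation class, and it does not apply to algorithms designed for particular distributions. Both features can be recovered by enlarging the reserve, which requires no additional labels.

**Theorem 6** *Suppose that $\mathcal F$ is efficiently learnable from statistical queries using $\mathcal H$, with respect to some class of distributions, by an algorithm $L$. Suppose that at accuracy $\epsilon/2$ it has parameters $(k,\alpha)$ and a query space $\mathcal Q$ of Vapnik-Chervonenkis dimension $d$. (For finite $\mathcal Q$ we have $d\le\log_2|\mathcal Q|$.) Then $\mathcal F$ is learnable with noise using $\mathcal H$, with respect to the same distributions, in time polynomial in $d$ and the parameters of Definition 1. For*

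$$m=O\left(\frac{\log(k/\delta)\log^3(1/\alpha)}{\alpha^2(1-2\eta_b)^2}\right),$$

*the algorithm uses*

- *$m+O(\log(m/\delta)/(\epsilon\beta_b^2))$ noisy examples, and*
- *$m+O((d+\log(1/\delta))/\alpha^2)$ unlabeled inputs.*

**Proof:** Again suppose first that the noise rate is rational and known. Use Section 4 with $\tau=\alpha/2$ and failure probability $\delta/4$. Compute $b$ from $\beta_b$ as before, and put $m=Rb$. Fill the blocks with noisy examples and the reserve with unlabeled inputs.

We use the uniform convergence theorem in the following form [17]. With probability at least $1-\delta/4$, a sample of size $O((d+\log(1/\delta))/\alpha^2)$ estimates the probabilities of all events in a class of dimension $d$ to within $\alpha/2$. Take the reserve at least this large, and of size at least $m$. Then with probability at least $1-\delta/2$, the conclusion of Lemma 3 holds and $P_{B_0}(\chi)$ is within $\alpha/2$ of the true probability for every $\chi\in\mathcal Q$.

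Consider the last round in this event. If all answers so far are legal for $(f,\mathcal D)$, then the next query belongs to $\mathcal Q$, and so its answer is legal as well. By induction all the answers are legal, and $L$ outputs a member of $\mathcal H$ with error at most $\epsilon/2$. Lemma 4 completes the proof. □(Theorem 6)

Unlabeled inputs can be obtained by discarding noisy labels. Theorem 6 thus replaces the product $d/(\alpha^2\beta_b^2)$ by a sum in which the noise rate does not multiply $d$. If $\mathcal D$ is known and can be sampled efficiently, the unlabeled inputs require no examples at all. When $d$ is already of order $\log k$, the original bound is smaller by logarithmic factors, and one may use whichever simulation is cheaper.

Kearns [15, Section 6.1] obtained a logarithmic dependence on the number of irrelevant variables for conjunctions, by examining the queries of a particular algorithm. Theorem 5 shows that the allowed approximation error alone guarantees such a dependence.

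**Corollary 7** *Suppose that $\mathcal F$ is efficiently learnable from statistical queries, with $1/\alpha$ bounded by a polynomial in $size(f)$ and $1/\epsilon$ only. Then, for $n\ge2$, $\mathcal F$ is efficiently learnable with noise from $poly(size(f),1/\epsilon,1/\beta_b,\log(1/\delta))\cdot\log n$ examples.*

**Proof:** The number of queries is at most the running time, so $\log k=O(\log(n\cdot size(f)/\epsilon))$. Apply Theorem 5. □(Corollary 7)

## 6 A Lower Bound on Sample Complexity

We now show that no transformation, efficient or otherwise, can do much better than Theorem 5. The second half of the proof is the usual two-point testing argument.

**Theorem 8** *For every $\alpha\le1/1200$ and $k\ge\alpha^{-16}$, there is a class $\mathcal F$ with the following properties.*

- *Under every distribution, $\mathcal F$ can be learned to error $1/80$ in time polynomial in $k$, using at most $k$ queries of allowed approximation error $\alpha$.*
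- *For every known noise rate $\eta<1/2$, learning $\mathcal F$ with $\epsilon=\delta=1/10$ requires $\Omega(\log k/(\alpha^2(1-2\eta)^2))$ noisy examples.*

**Proof:** Let $M$ be the largest power of 2 not exceeding $(600\alpha)^{-2}$, and let $r=\lfloor\frac12\log_2k\rfloor$. Let $X=[r]\times GF(M)$, and let $\mathcal F$ consist of all concepts over $X$. Note that $|X|=\Omega(\log k/\alpha^2)$.

For each of the $M^4$ polynomials $p$ of degree at most 3 over $GF(M)$, let $u_p(z)\in\{-1,1\}$ encode the first bit of $p(z)$. For random $p$ these signs are uniform and 4-wise independent. For each $p$ and each $\sigma\in\{-1,1\}^r$, the learner forms $w(a,z)=\sigma_au_p(z)$ and makes the query $\chi(x,\ell)=(1+\ell w(x))/2$. There are $2^rM^4\le k$ such queries.

Put $\nu(x)=\mathcal D(x)f(x)$. The answers give an estimate of every inner product $\langle w,\nu\rangle$ to within $2\alpha$. By linear programming the learner finds a vector $\hat\nu$ whose inner products are within $2\alpha$ of these estimates. Then $e=\hat\nu-\nu$ satisfies $|\langle w,e\rangle|\le4\alpha$ for all $w$.

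Write $e_a=e(a,\cdot)$ and $S=\langle u_p,e_a\rangle$. Four-wise independence gives $\mathbf E[S^2]=\|e_a\|_2^2$ and $\mathbf E[S^4]\le3\|e_a\|_2^4$. Hölder's inequality then gives $\mathbf E|S|\ge\|e_a\|_2/\sqrt3$. Choosing the best $\sigma$ for each $p$, we obtain

$$4\alpha\ge\mathbf E_p\sum_a|\langle u_p,e_a\rangle|\ge\sum_a\frac{\|e_a\|_2}{\sqrt3}\ge\frac{\|e\|_1}{\sqrt{3M}}.$$

If the sign of $\hat\nu(x)$ differs from $f(x)$, then $|e(x)|\ge\mathcal D(x)$. So the hypothesis $sign(\hat\nu)$ has error at most $\|e\|_1\le4\alpha\sqrt{3M}<1/80$.

For the second property, let $\mathcal D$ be uniform and draw $f$ uniformly from $\mathcal F$. Suppose that a learner uses $m\le|X|/(8\beta^2)$ examples, and consider two targets that differ only at $x$. The Hellinger affinity between their distributions on one noisy example is

$$1-\frac{1-\sqrt{1-\beta^2}}{|X|}\ge1-\frac{\beta^2}{|X|}.$$

For $m$ examples the affinity is at least $1-m\beta^2/|X|\ge7/8$. The variation distance is therefore at most $\sqrt{1-(7/8)^2}<1/2$. Averaged over the two targets, the learner errs at $x$ with probability at least $1/4$.

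Averaging over $x$ and the remaining labels, the learner's expected error is at least $1/4$. But a successful learner with $\epsilon=\delta=1/10$ has expected error at most $1/5$. □(Theorem 8)

## 7 Open Problems

For fixed accuracy and confidence and a known noise rate, Theorems 5 and 8 differ by a factor of $\log^3(1/\alpha)$. One logarithm comes from the number of blocks, and two come from dividing the allowed error among them. Can a polynomial-time transformation avoid all three? We also do not know whether the bound of Theorem 5 can be attained with a hypothesis in $\mathcal H$, without the additional unlabeled inputs of Theorem 6.
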